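# Ordered Bases for Tensor Networks: An Eckart–Young Theorem up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we extend the *integrated reconstruction error* (IRE) to tensor networks and ask whether one ordered set of bases can be nearly optimal at all ranks. On a tree with $d$ edges, ordering by singular values can lose a factor $d$ in squared error. We show that every tensor has another ordering whose truncation to rank $k$ is within a factor 64 of the best rank-$k$ approximation, for every $k$ and on every tree. For the Tucker model the best constant is exactly 4, and on a graph with a cycle no constant exists. If the $d$ Tucker ranks vary independently, the best factor is $\sqrt d$ up to $O(\sqrt{\log d})$. For tensor trains we also give a polynomial-time algorithm whose guarantee is independent of $d$.

**Keywords:** Eckart–Young theorem, integrated reconstruction error, matrix product states, principal component analysis, tensor train, Tucker decomposition.

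## 1. Introduction

Principal component analysis (PCA) solves a whole family of approximation problems with one ordered basis: for every $k$, the first $k$ vectors give the best reconstruction of rank $k$ (Eckart and Young, 1936). Choi, Ahn and Cichocki (2006) turned this property into a learning principle. They minimized

$$\mathcal J_{IRE}(W)=\sum_k\alpha_k\|X-WE_kW^\top X\|^2,\tag{1}$$

where $E_k$ keeps the first $k$ coordinates and $\|\cdot\|$ is the Frobenius norm. All terms of (1) can be minimized at once, so the rotational ambiguity of subspace analysis is removed at no cost. The same principle appears in nested dropout (Rippel et al., 2014), Matryoshka representations (Kusupati et al., 2022) and learning with flags (Szwagier and Pennec, 2025).

For multiway data, PCA is replaced by a tensor network, such as the Tucker model, the hierarchical Tucker model or the tensor train (matrix product state). Every edge of a network has its own ambiguity of basis. The standard practice is to resolve it by the singular value decomposition (SVD) of the corresponding unfolding. On a tree with $d$ edges, truncation in these bases has squared error at most $d$ times the optimum (De Lathauwer et al., 2000; Grasedyck, 2010; Oseledets, 2011). The factor $d$ is tight for these bases; see (Fahrbach and Ghadiri, 2025) for the Tucker model and Sec. 4.1 for tensor trains, where $d$ is often in the hundreds.

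The remedies known to us increase the rank. Separately optimized approximations can be made nested by adding their subspaces, which multiplies the dimension by a constant (Bonito et al., 2020). For a single target rank, Mahankali et al. (2024) compute a tensor train with nearly optimal error, but its rank grows at least linearly with $d$.

In this paper we show that, along any increasing sequence of ranks, a different choice of bases replaces the factor $d$ by a universal constant, with no increase in rank. This is possible exactly when the graph is a tree. We then treat independently chosen Tucker ranks, and give an algorithm for tensor trains.

Several tools are borrowed. Grouping solutions by their cost and nesting them one after another is a technique of incremental optimization (Lin et al., 2010), and the number 4 comes from online bidding (Chrobak et al., 2008). Square-root losses are familiar from universal set cover (Jia et al., 2005). We also use the stable committee theorem of Jiang et al. (2020), the factorization lemma of Douglas (1966), and a uniqueness argument for injective networks (Molnar et al., 2018).

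## 2. Integrated Reconstruction Error of a Network

Let $G$ be a connected simple graph with $d\ge1$ edges, and let $X\in\bigotimes_v\mathbb R^{m_v}$ have one index for each vertex. We allow $m_v=1$. A *network* $W$ consists of a size $n_e$ for each edge and a core

$$W_v\in\mathbb R^{m_v}\otimes\bigotimes_{e\ni v}\mathbb R^{n_e}$$

for each vertex. Summing the product of the cores over all edge indices gives a tensor $[W]$. A path gives the tensor train. A star whose center has $m_v=1$ gives the Tucker model of order $d$.

A *change of basis* on an edge multiplies one adjacent core by an invertible matrix and the other by its inverse. It leaves $[W]$ unchanged. For a vector $r=(r_e)$ of positive integers, the *truncation* $[W]_r$ is obtained by inserting $E_{r_e}$ on every edge, where $E_{r_e}=I$ if $r_e\ge n_e$. We write $k$ for the vector $(k,\dots,k)$.

**DEFINITION 1 (IRE).** *The partial and integrated reconstruction errors of a network are*

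$$\mathcal J_r(W)=\|X-[W]_r\|^2,\qquad \mathcal J_{IRE}(W)=\sum_{r\in\mathcal R}\alpha_r\mathcal J_r(W),\tag{2}$$

*where $\mathcal R$ is a finite set of rank vectors and $\alpha_r>0$. The optimal error at rank $r$ is $\mathcal J_r^*=\inf_W\mathcal J_r(W)$. We call $\mathcal R$ a chain if it is totally ordered by entrywise comparison.*

The main example of a chain is $k=1,2,\dots,K$.

**THEOREM 1 (Main Theorem).**

*(i) Let $G$ be a tree and $\mathcal R$ a chain. Every network representing $X$ can be transformed, by changes of basis alone, into a network $W$ with*

$$\mathcal J_r(W)\le64\,\mathcal J_r^*\qquad\text{for all }r\in\mathcal R.\tag{3}$$

*(ii) If $G$ is the Tucker star, there is a network with orthogonal leaf matrices for which (3) holds with 4 in place of 64. No constant below 4 is valid for all stars, even if arbitrary networks are allowed.*

*(iii) If $G$ contains a cycle, then for every $c$ there is a tensor for which no network satisfies $\mathcal J_k(W)\le c\,\mathcal J_k^*$ for both $k=2$ and $k=4$.*

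*Proof.* See Appendix A for the upper bounds, and Secs. 4.2 and 4.3 for the lower bounds.

**Remarks:**

- On a tree, and for any weights on a chain, the infimum of the IRE lies between $\sum_r\alpha_r\mathcal J_r^*$ and $64\sum_r\alpha_r\mathcal J_r^*$. Thus the principle behind (1) survives up to a constant.
- The competitor in $\mathcal J_r^*$ is optimized separately for each $r$. In contrast, $[W]_r$ is obtained by deleting entries of fixed cores, with no refitting.
- The constant does not depend on the shape of the tree, the dimensions, the ranks or the length of the chain.

The SVD bases have one advantage over Theorem 1: their guarantee covers all rank vectors. For the Tucker model they can be improved in this setting too, and we determine the best exponent.

**THEOREM 2.** *For every tensor $X$ of order $d\ge2$ there are orthogonal matrices $W_1,\dots,W_d$ such that, for all $r$,*

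$$\Big\|X-\Big(\bigotimes_{i=1}^dW_iE_{r_i}W_i^\top\Big)X\Big\|^2\le46\sqrt{d\log_2(64d)}\;\mathcal J_r^*.\tag{4}$$

*Conversely, there is a tensor of order $d$ for which every Tucker network has $\mathcal J_r(W)\ge\sqrt{(d-1)/8}\;\mathcal J_r^*>0$ for some $r$.*

*Proof.* See Appendix B and Sec. 4.4.

## 3. Algorithms

Let $G$ be a tree and choose a root. Each edge $e$ splits the vertices into two sets. Let $X_{(e)}$ be the corresponding unfolding, with rows indexed by the side away from the root. Contracting the cores on that side gives a matrix $U_e$ with $n_e$ columns. A change of basis on $e$ multiplies $U_e$ on the right by an arbitrary invertible matrix and leaves every other $U_f$ unchanged.

A tensor $S$ has a network of sizes $r$ if and only if $\operatorname{rank}S_{(e)}\le r_e$ for all $e$ (Hackbusch, 2012). We then say that $S$ has rank at most $r$. This condition is closed, so $\mathcal J_r^*$ is attained.

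**The ordering algorithm.** The input is a network $W$ representing $X$, a chain $r^1\le\dots\le r^K$, and tensors $S^k$ of rank at most $r^k$. Put $\varepsilon_k=\|X-S^k\|$. We may assume $\varepsilon_1\ge\dots\ge\varepsilon_K$, since $S^k$ can be replaced by an earlier tensor.

1. Round each nonzero $\varepsilon_k$ up to an integer power of 2, and leave zeros unchanged. Group the indices by the resulting value $\tau$. Set $\rho=(n_e)$.
2. Visit the groups in order of increasing $\tau$. For the current group, let $a$ be its smallest index and perform steps 3 and 4.
3. Consider the subnetwork formed by the first $\rho_e$ indices of each edge, and its matrices $U_e$. Let $L_e$ be the orthogonal projection of $\operatorname{range}S^a_{(e)}$ onto $\operatorname{range}U_e$. Change basis among these indices so that the columns of $U_e$ are, in order, an orthonormal basis of $L_e$, an orthonormal basis of its orthogonal complement in $\operatorname{range}U_e$, and zeros.
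4. Replace $\rho$ by the entrywise minimum of $\rho$ and $r^a$.

Step 3 is possible because two matrices with the same shape and range differ by an invertible right factor.

**PROPOSITION 1.** *The output satisfies $\|X-[W]_{r^k}\|\le8\varepsilon_k$ for every $k$.*

*Proof.* See Appendix A.

**The approximation algorithm.** For tensor trains, suitable inputs $S^k$ can be computed efficiently. Number the vertices $1,\dots,N$, where $N=d+1$, and normalize $\|X\|=1$. After QR factorizations, the cores are matrices $W_i\in\mathbb R^{n_{i-1}m_i\times n_i}$ with $W_i^\top W_i=I$ and $n_0=n_N=1$. They satisfy

$$U_0=1,\qquad U_i=(U_{i-1}\otimes I)W_i,\qquad U_N=X.$$

Define $\Phi_i(Z)=W_i^\top(Z\otimes I)W_i$. For a target rank $j$, solve the semidefinite program

$$\max Z_N\quad\text{subject to}\quad Z_0=1,\quad 0\preceq Z_i\preceq\Phi_i(Z_{i-1}),\quad\operatorname{tr}Z_i\le j\quad(1\le i\le N).\tag{5}$$

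This is a chained form of the usual convex relaxation of PCA (Overton and Womersley, 1992).

For an output rank $k\ge j$, put

$$\theta=\frac j{k+1},\qquad M_i=\frac{Z_i-\theta I}{1-\theta}=M_i^+-M_i^-,\tag{6}$$

where $M_i^\pm\succeq0$ are the positive and negative parts. Starting from $B_0=1$, compute for $i=1,\dots,N-1$

$$F_i=(B_{i-1}\otimes I)W_i,\qquad A_i=\operatorname{orth}\big[F_i(F_i^\top F_i+M_i^-)^\dagger M_i^+\big],\qquad B_i=A_i^\top F_i.\tag{7}$$

Here $\dagger$ denotes the pseudoinverse, and orth returns an orthonormal basis of the range, or any unit vector if the range is zero. The output $S^{j,k}$ is the tensor train with cores $A_1,\dots,A_{N-1}$ and $F_N=(B_{N-1}\otimes I)W_N$.

**THEOREM 3.** *Let $X$ be a tensor train of unit norm, and let (5) be solved to additive accuracy $\eta>0$.*

*(i) For $j\le k$, the tensor $S^{j,k}$ has rank at most $k$, and*

$$\|X-S^{j,k}\|^2\le\frac{k+1}{k+1-j}\,(\mathcal J_j^*+\eta).\tag{8}$$

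*(ii) From these tensors, the ordering algorithm produces one network $W$ representing $X$ with*

$$\mathcal J_k(W)\le64\,\frac{k+1}{k+1-j}\,(\mathcal J_j^*+\eta)\qquad\text{for all }j\le k.\tag{9}$$

*The number of arithmetic operations is polynomial in $d$, $\max m_i$, $\max n_i$ and $\log(1/\eta)$, with matrix factorizations counted at their usual cubic cost.*

*Proof.* See Appendix C.

The guarantees are compared in Table I.

*Table I. Guarantees for tensor trains, relative to $\mathcal J_j^*$. The accuracy $\eta$ is omitted.*

| Method | Rank used | Factor in squared error | Ordered | Polynomial time |
|---|---|---|---|---|
| SVD bases | $j$ | $d$ | yes | yes |
| Mahankali et al. (2024) | $\tilde O(dj/\varepsilon)$ | $1+\varepsilon$ | no | yes |
| Theorem 1 | $j$ | $64$ | yes | not claimed |
| Theorem 3(i) | $j$ | $j+1$ | no | yes |
| Theorem 3(i) | $j+\lfloor j/\varepsilon\rfloor$ | $1+\varepsilon$ | no | yes |
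| Theorem 3(ii) | $j+\lfloor\varepsilon j\rfloor$ | $64(1+1/\varepsilon)$ | yes | yes |

## 4. Examples

The examples in this section are exact constructions. The first shows the loss of the SVD bases, and the others prove the lower bounds of Theorems 1 and 2.

### 4.1. Example 1

Take a path with $d$ edges and symbols $0,1,2,3$ at each vertex. For a set $I$ of pairwise disjoint edges, let $e_I$ be the basis tensor with the pair $(2,3)$ on the endpoints of each edge in $I$ and with 0 elsewhere. For $0<b<1$ and small $t>0$, put

$$X=e_1^{\otimes(d+1)}+\sum_Ib^{|I|}t^{|I|-1}e_I.$$

The sum has rank 2, since the index of an edge need only record whether that edge is in $I$. Hence $\mathcal J_2^*\le1$.

Each unfolding $X_{(e)}$ is a sum of three rank-one matrices with disjoint row and column supports. They come from the terms with $e\notin I$, from $e_1^{\otimes(d+1)}$, and from the terms with $e\in I$. As $t\to0$, their norms tend to $\infty$, 1 and $b$.

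Truncation to rank 2 in the SVD bases therefore deletes every term with $I\ne\emptyset$. Its squared error tends to $db^2$, and $b$ can be arbitrarily close to 1.

### 4.2. Example 2

We prove Theorem 1(iii). Let $e_0$ be an edge on a cycle. Give each vertex one factor $\mathbb R^4$ for each incident edge, and put $X=\bigotimes_e\psi_e$. Here $\psi_e\in\mathbb R^4\otimes\mathbb R^4$ has unit norm, with

$$\psi_{e_0}=I_4/2,\qquad\psi_e\propto\operatorname{diag}(1,t,t,t)\quad(e\ne e_0),\qquad t>0.$$

Clearly $\mathcal J_4^*=0$. The limit tensor at $t=0$ has a network of size 2: write $I_4=I_2\otimes I_2$, carry one factor on $e_0$, and pass the other along the rest of the cycle. Hence $\mathcal J_2^*\to0$ as $t\to0$. It suffices to show that $[W]_4=X$ implies $\mathcal J_2(W)\ge1/2$.

The unfolding of $X$ at a vertex $v$ has full row rank $4^{\deg v}$. The core at $v$, truncated to rank 4, is therefore an invertible map $g_v$ from its edge indices to $\mathbb R^{m_v}$. For each edge $e=\{v,w\}$, choose an endpoint $v$ and define the operator $O_e=g_v(E_2\otimes I)g_v^{-1}$ at $v$, where $E_2$ acts on the index of $e$. Then

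$$[W]_2=\Big(\prod_eO_e\Big)X.$$

Also $O_eX=O'X$, where $O'$ is the analogous operator at $w$.

Let $f=\{v,u\}$ be another edge at $v$, and let $T$ act on the factor of $v$ that belongs to $f$. Since $\psi_f$ is invertible, $TX=T'X$ for some operator $T'$ at $u$. The vertices $u,v,w$ are distinct, so

$$O_eTX=T'O_eX=T'O'X=O'TX=TO_eX.$$

Full rank at $v$ gives $O_eT=TO_e$. As this holds for all such $f$ and $T$, the operator $O_e$ acts only on the factor belonging to $e$, where it has rank 2.

It follows that $[W]_2=\bigotimes_e\varphi_e$ with $\operatorname{rank}\varphi_{e_0}\le2$. The absolute cosine between $I_4$ and a matrix of rank at most 2 is at most $1/\sqrt2$. Hence $\mathcal J_2(W)\ge1/2$. ■

### 4.3. Example 3

We prove that the constant 4 in Theorem 1(ii) cannot be reduced. Put $h=d-1$. Given a finite set $\Omega$ of strings of length $h$ with positive weights $p_\omega$, define

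$$X=\sum_{\omega\in\Omega}\sqrt{p_\omega}\;e_{\omega_1}\otimes\dots\otimes e_{\omega_h}\otimes e_\omega.\tag{10}$$

The last mode is always given full rank $|\Omega|$.

For any Tucker network, let $V_i$ be the span of the first $r_i$ columns of the $i$th leaf matrix, and put $q_i(x)=\operatorname{dist}(e_x,V_i)^2$. These numbers do not decrease when $r_i$ decreases, and $\sum_xq_i(x)\ge m_i-r_i$. Since $[W]_r\in V_1\otimes\dots\otimes V_h\otimes\mathbb R^\Omega$,

$$\mathcal J_r(W)\ge\sum_\omega p_\omega\Big(1-\prod_{i=1}^h\big(1-q_i(\omega_i)\big)\Big).\tag{11}$$

Take disjoint alphabets $\Sigma_1,\dots,\Sigma_L$ with $|\Sigma_l|=2^l$ and $L\ge2$, and let $m$ be their total size. Let $\Omega=\bigcup_l\Sigma_l^h$, and spread total weight $l$ uniformly over $\Sigma_l^h$. Consider the chain with $r_i=m-2^j$ in the first $h$ modes, for $j=1,\dots,L$. Deleting $\Sigma_j$ shows that the optimal error at level $j$ is at most $j$.

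Let $\phi_{il}(j)$ be the average of $q_i$ over $\Sigma_l$ at level $j$. From $\sum_l2^l\phi_{il}(j)\ge2^j$ we get $\sum_{l\ge j}\phi_{il}(j)\ge2^{-L}$. Thus some index $b(j)\ge j$ satisfies $\sum_i\phi_{i,b(j)}(j)\ge h/(L2^L)$. By (11) and monotonicity in $j$, the error at level $j$ is at least

$$\big(1-e^{-h/(L2^L)}\big)\sum_{l\in\{b(1),\dots,b(j)\}}l.\tag{12}$$

Suppose that a constant below 4 were valid. Taking $h$ large, we find a fixed $\gamma<4$ such that, for every $L$, the sum in (12) is at most $\gamma j$ for all $j\le L$. Put $b_1=b(1)$, and $b_{n+1}=b(b_n+1)$ while $b_n<L$. With $\sigma_n=b_1+\dots+b_n$, we have

$$b_1\le\gamma,\qquad b_n<b_{n+1},\qquad\sigma_{n+1}\le\gamma(b_n+1).$$

Each $b_n$ is bounded independently of $L$, so these sequences become arbitrarily long. A diagonal argument gives an infinite sequence with the same properties.

Fix $\gamma<\gamma'<4$. For large $n$, we have $\sigma_{n+1}\le\gamma'(\sigma_n-\sigma_{n-1})$. The ratios $z_n=\sigma_{n+1}/\sigma_n$ then satisfy

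$$z_n\le\gamma'(1-1/z_{n-1})\le\gamma'z_{n-1}/4.$$

They tend to zero, which contradicts $z_n>1$. ■

### 4.4. Example 4

We prove the lower bound of Theorem 2. Use (10) with the alphabet $\{0,+,-,*\}$. Give weight 1 to each of the three constant strings in $0$, $+$ and $-$. Give weight $p=\sqrt{2/h}$ to each of the $h$ strings with one $*$ and zeros elsewhere. Let $q_i$ refer to $r_i=3$.

Suppose that $q_i(*)\le1/2$ for some $i$. Take $r_i=3$ and full rank in the other modes. By (11), the error is at least $q_i(0)+q_i(+)+q_i(-)\ge1/2$. Deleting the symbol $*$ in mode $i$ costs only $p$.

Otherwise, take rank 2 in all of the first $h$ modes. By (11), the error is at least $hp/2$. Deleting $+$ and $-$ in all these modes costs only 2.

In both cases $\mathcal J_r^*>0$, because the first $h$ unfoldings have rank 4. The ratio is at least $1/(2p)=hp/4=\sqrt{h/8}$. ■

## 5. Conclusions

We have shown that the simultaneous optimality behind the IRE extends, up to a universal constant, to every tree network and to no network with a cycle. For tensor trains, ordered bases with a guarantee independent of the length can be computed in polynomial time. For independently chosen Tucker ranks, the best loss is of order $\sqrt d$ up to a logarithmic factor.

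Some questions remain open. The best constant for general trees lies between 4 and 64. Theorem 2 leaves a gap of order $\sqrt{\log d}$, improves on the SVD bound only for very large $d$, and covers only stars. Theorem 3 covers only paths, and its factor at the exact rank $k$ grows with $k$.

## Appendix A: Proof of Main Theorem

**Proof of Proposition 1.** Consider one execution of step 3. Let $Y=[W]_\rho$ be the tensor of the subnetwork, and put $S=S^a$. For $s\ge r^a$, let $Y_s$ be the truncation of the subnetwork in its new bases. We claim that

$$\|Y_s-S\|\le\|Y-S\|.\tag{13}$$

Let $Q_e$ be the orthogonal projector whose kernel is spanned by the columns of $U_e$ with index greater than $s_e$. It acts on tensors through the rows of the unfolding at $e$. The columns of $U_e$ are mutually orthogonal, so

$$U_eE_{s_e}=Q_eU_e.$$

Since $\dim L_e\le r^a_e\le s_e$, the deleted columns lie in $\operatorname{range}U_e$ and are orthogonal to $L_e$. They are therefore orthogonal to $\operatorname{range}S_{(e)}$, which gives

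$$Q_eS=S.$$

Truncate the edges one at a time, in an order $e_1,\dots,e_d$ of nondecreasing distance from the root. When $e$ is reached, no edge below it has been truncated. The unfolding of the current tensor thus has the form $U_eB$, and truncation replaces it by $U_eE_{s_e}B=Q_eU_eB$. Consequently

$$Y_s-S=Q_{e_d}\cdots Q_{e_1}(Y-S).$$

The projectors need not commute, but each is a contraction. This proves (13).

Let $k$ belong to the current group. Then $r^k\ge r^a$ and $\min(r^k_e,n_e)\le\rho_e$ for all $e$, so $[W]_{r^k}=Y_{r^k}$. By (13),

$$\|X-[W]_{r^k}\|\le\|X-S\|+\|Y-S\|\le2\tau+\|X-Y\|.\tag{14}$$

All later changes of basis act within the first $\min(r_e^a,n_e)$ indices. They commute with $E_{r^k_e}$ and leave this truncation unchanged.

For the first group, $Y=X$. For each later group, $Y$ is a truncation bounded by (14) in the preceding group. The nonzero values of $\tau$ are distinct powers of 2, so induction gives

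$$\|X-[W]_{r^k}\|\le2(\tau+\tau/2+\cdots)=4\tau\le8\varepsilon_k.\qquad■$$

**Proof of (i).** Apply Proposition 1 with $S^k$ a best approximation of rank at most $r^k$. ■

**Proof of the upper bound in (ii).** For a tuple $V=(V_1,\dots,V_d)$ of subspaces, write $P_V$ for the tensor product of their orthogonal projectors, and put $f(V)=\|X-P_VX\|^2$. Enlarging the subspaces does not increase $f$. Also, $\mathcal J_r^*$ is the minimum of $f(V)$ subject to $\dim V_i\le r_i$.

For two tuples $V$ and $T$, define $(V\circ T)_i=P_{V_i}T_i$. This is a subspace of $V_i$ of dimension at most $\dim T_i$. The tensor $P_VP_TX$ lies in $\bigotimes_i(V\circ T)_i$, so

$$f(V\circ T)\le\|X-P_VP_TX\|^2=f(V)+\|P_V(X-P_TX)\|^2\le f(V)+f(T).\tag{15}$$

Group the chain as in step 1, now rounding $\mathcal J_r^*$ up to $\tau$. Start with $V$ equal to the tuple of whole spaces, and visit the groups in order of increasing $\tau$. At each group, replace $V$ by $V\circ T$, where $T$ is optimal for the smallest rank vector of the group.

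By (15), every $r$ in that group satisfies $\dim V_i\le r_i$ and $f(V)\le2\tau\le4\mathcal J_r^*$. In each mode the successive subspaces decrease. Choose an orthogonal matrix $W_i$ such that each of them is spanned by initial columns of $W_i$, and take $(\bigotimes_iW_i^\top)X$ as the central core. Then $[W]_r=(\bigotimes_iW_iE_{r_i}W_i^\top)X$, and $\mathcal J_r(W)\le f(V)\le4\mathcal J_r^*$. ■

## Appendix B: Proof of Theorem 2

We use the following result.

**Stable committee theorem** (Jiang et al., 2020). *Let finitely many candidates have positive weights. Let each of $d$ voters have a weak order on sets of candidates, in which every set is at least as good as its subsets. For every $K>0$ there is a set $\mathcal K$ of total weight at most $K$ such that each nonempty set of weight $K'$ is strictly preferred to $\mathcal K$ by fewer than $32dK'/K$ voters.*

We keep the notation of (15). For a set $A$ of modes, let $T|_A$ agree with $T$ on $A$ and consist of whole spaces elsewhere. If a tuple $T$ takes each of its proper subspaces from one of $T^1,\dots,T^q$, then

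$$f(T)\le f(T^1)+\dots+f(T^q).\tag{16}$$

Indeed, $T$ is the composition of restrictions of these tuples to disjoint sets of modes, so (15) applies.

Assume $X\ne0$. The tuple of ranges of the unfoldings has $f=0$. By (15), we may work inside these ranges and complete the bases arbitrarily at the end. Thus we assume that the $i$th unfolding has rank $m_i$, and consider only $r\le m$ with $r\ne m$.

These rank vectors are the candidates. Candidate $r$ has weight $\mathcal J_r^*>0$ and comes with a fixed optimal tuple. The modes are the voters. Voter $i$ prefers the set with the smaller value of $\min_{r\in\mathcal K}r_i$, where the empty set has value $m_i$.

Put $\Lambda=\log_2(64d)$ and $M=\sqrt{32d\Lambda}$. For each integer $j$, apply the theorem to the candidates of weight at most $2^j$, with $K=M2^j$. Let $\kappa_i^j$ be the value of the resulting set for voter $i$. Form a tuple $T^j$ by giving each mode the subspace of its favorite member, or the whole space if the set is empty. Then $\dim T_i^j\le\kappa_i^j$. Counting each member only once in (16), we obtain

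$$f(T^j|_A)\le2^j\min(M,|A|).\tag{17}$$

For sufficiently negative $j$ there are no candidates, and we let $V^j$ consist of whole spaces. From there, define $V^j=V^{j-1}\circ T^j$. Choose $W_i$ so that every $V_i^j$ is spanned by initial columns of $W_i$.

Now fix $r$, and let $2^{a-1}<\mathcal J_r^*\le2^a$. For $j\ge a$, stability gives

$$\#\{i:r_i<\kappa_i^j\}<32d\,2^{a-j}/M.\tag{18}$$

Hence each mode has a smallest level $j_i\ge a$ with $\kappa_i^{j_i}\le r_i$. The subspace $V_i^{j_i}$ has dimension at most $r_i$, so it lies in the span of the first $r_i$ columns of $W_i$.

Put $A_j=\{i:j_i\ge j\}$. The tuple $(V_i^{j_i})_i$ is obtained by composing the tuples $T^j|_{A_j}$ successively in increasing order of $j$. For $j>a$, applying (18) at level $j-1$ gives $|A_j|<64d\,2^{a-j}/M$. In particular, at most $\Lambda$ of these sets are nonempty. By (15) and (17),

$$\mathcal J_r(W)\le\sum_{j\le a}M2^j+\sum_{j>a}|A_j|2^j\le2^a\Big(2M+\frac{64d\Lambda}M\Big)=4M2^a\le8M\mathcal J_r^*.$$

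Since $8\sqrt{32}<46$, this proves (4). ■

## Appendix C: Proof of Theorem 3

Each map $\Phi_i$ preserves the semidefinite order and satisfies $\Phi_i(I)=I$.

We first show that the value of (5) is at least $1-\mathcal J_j^*$. Let $S$ be a best approximation of rank at most $j$. It is nonzero. Write $S/\|S\|$ as a train whose cores $\tilde A_i$ have at most $j$ orthonormal columns, and let $\tilde U_i$ be its partial contractions. The matrices $C_i=\tilde U_i^\top U_i$ satisfy

$$C_i=\tilde A_i^\top(C_{i-1}\otimes I)W_i.$$

Hence $Z_i=C_i^\top C_i$ satisfies $0\preceq Z_i\preceq\Phi_i(Z_{i-1})$. Since $C_i$ is a contraction with at most $j$ rows, $\operatorname{tr}Z_i\le j$. Finally,

$$Z_N=\langle S,X\rangle^2/\|S\|^2\ge1-\mathcal J_j^*.$$

Now let $(Z_i)$ be any feasible point with $Z_N\ge1-\mathcal J_j^*-\eta$. The matrices in (6) satisfy $M_0=1$ and $M_i\preceq\Phi_i(M_{i-1})$. Each has at most $k$ positive eigenvalues, since $k+1$ eigenvalues of $Z_i$ above $\theta$ would give $\operatorname{tr}Z_i>j$. Therefore $A_i$ has at most $k$ columns, and $S^{j,k}$ has rank at most $k$.

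We prove by induction that

$$B_i^\top B_i\succeq M_i\qquad(0\le i<N).\tag{19}$$

This holds for $i=0$. If it holds for $i-1$, then

$$F_i^\top F_i=\Phi_i(B_{i-1}^\top B_{i-1})\succeq\Phi_i(M_{i-1})\succeq M_i.\tag{20}$$

Put

$$R=(M_i^+)^{1/2},\qquad D=(M_i^-)^{1/2},\qquad H=\begin{bmatrix}F_i\\D\end{bmatrix}.$$

Then (20) says that $\|Rx\|\le\|Hx\|$ for all $x$. Consequently $K=RH^\dagger$ is a contraction and $R=KH$. Partition $K=[K_1\ K_2]$ according to the blocks of $H$. We have

$$K_1^\top=F_i(F_i^\top F_i+M_i^-)^\dagger R.$$

Since $R$ and $M_i^+$ have the same range, (7) gives $K_1=K_1A_iA_i^\top$. Thus, for all $x$,

$$\|Rx\|^2=\|K_1A_iB_ix+K_2Dx\|^2\le\|B_ix\|^2+\|Dx\|^2.$$

This is (19). No loss is incurred in passing from one core to the next.

The tensor $S^{j,k}$ is the orthogonal projection of $X$ onto the space of trains whose first $N-1$ cores are $A_1,\dots,A_{N-1}$. Using (20) for $i=N$, we obtain

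$$\|X-S^{j,k}\|^2=1-F_N^\top F_N\le1-M_N=\frac{1-Z_N}{1-\theta}.$$

This proves (8).

Put $n=\max_in_i$. For each $k\le n$, let $S^k$ be the most accurate of the tensors $S^{j,k'}$ with $j\le k'\le k$. Proposition 1 gives (9). For $k>n$ the truncation is exact.

It remains to count operations. There are $n$ programs (5). Their feasible points satisfy $0\preceq Z_i\preceq I$. The choice $Z_i=(1-i/(N+1))I/n$ for $i\ge1$ is strictly feasible, with an inverse polynomial margin. An interior-point method therefore finds a feasible $\eta$-optimal point in polynomial time (Vandenberghe and Boyd, 1996).

The sweep (7) uses only matrices of polynomial size. The ordering algorithm needs only the Gram matrices of the partial contractions of its inputs, and the products between them. These are computed core by core through recursions of the same form as that for $C_i$, so the large matrices $U_i$ are never formed. ■
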